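# Tight Bounds for Eliciting Multi-Objective Preferences through Comparative Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to find a near-optimal policy for a user with unknown linear preferences over the $k$ objectives of a known Markov decision process. The user compares pairs of policies but does not notice differences in value of at most $\epsilon$. Shao et al. (2023) introduced this problem, obtained a loss of order $\epsilon^{1/3}$, and asked for the tight dependence on $\epsilon$. We determine it. For every $\eta\in(0,1)$, we give a deterministic polynomial-time algorithm that makes $O(k\log(2/\eta))$ comparisons and has loss at most $\max\{9\sqrt k\,\epsilon,\eta v^*\}$, where $v^*$ is the optimal value. When $v^*>9\sqrt k\,\epsilon$, the loss is at most $\eta v^*$, so it can be made arbitrarily smaller than the user's own precision. We prove that the number of comparisons is optimal up to a constant factor, and that a worst-case loss of $\Omega(\sqrt k\,\epsilon)$ is unavoidable with polynomially many comparisons.

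## 1 Introduction

A decision maker acting on someone's behalf usually has several objectives to balance. A delivery planner trades speed against cost and reliability, and a treatment plan trades efficacy against side effects. The right balance depends on the person, who can seldom state it in numbers but can often say which of two plans is better.

Shao et al. (2023) model this situation by a known Markov decision process (MDP) with $k$ reward functions and a user with a hidden nonnegative weight vector. Shown two policies, the user names the better one if their weighted values differ by more than $\epsilon$, and otherwise calls them indistinguishable. The *loss* of a policy is the amount by which its weighted value falls short of the optimum $v^*$.

Their main theorem gives loss $O((\sqrt k+1)^{d+14/3}\epsilon^{1/3})$ with $O(k\log(k/\epsilon))$ comparisons, where $d\le k$ is the rank of the set of value vectors. A variant with a parameter tuned to $\epsilon$ has loss $O(k^{13/6}\epsilon^{1/3})$. Both bounds suppress factors depending on the horizon, the norm of the weights and $v^*$, and their analysis assumes $\epsilon\le v^*/(2k)$. The optimal dependence on $\epsilon$ was left open. This paper answers two questions:

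> *(1) How much value must be lost because the user's comparisons are imprecise?*
>
> *(2) How many comparisons does a given loss require?*

**Contributions.** In Section 3 we give an efficient deterministic algorithm that makes $O(k+d\log(1/\eta))$ comparisons. It either returns a policy with loss at most $\eta v^*$ or certifies that $v^*\le 9\sqrt k\,\epsilon$ (Theorem 1). It does not know $\epsilon$, and its bounds hide only absolute constants. Within the query budget of Shao et al., it therefore has loss at most $9\sqrt k\,\epsilon$ on every instance. If $v^*>9\sqrt k\,\epsilon$, the same budget gives loss $v^*(\epsilon/v^*)^c$ for any fixed $c$ (Corollary 1). If running time is unrestricted, loss $O(\sqrt d\,\epsilon)$ is attainable even when close comparisons are answered adversarially (Theorem 2).

In Section 4 we prove matching lower bounds for randomized algorithms. Together, these results show that over instances with $v^*\le B$, the minimax loss with $T\le\mathrm{poly}(k)$ comparisons is of order
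$$\min\{B,\sqrt k\,\epsilon\}+B\,e^{-\Theta(T/k)}.$$
The first term answers (1) and the second answers (2).

**Related Work.** We know of no earlier improvement on the bounds of Shao et al. in their model. Given exact comparisons between freely synthesized outcomes, Ge et al. (2024) learn a linear utility to accuracy $\eta$ with $O(k\log(k/\eta))$ queries, and Zilberstein et al. (2026) note a lower bound of $\Omega(k\log(1/\eta))$ for that task. Our queries are restricted to feasible policies and are subject to an unknown threshold. Our guarantee is relative to $v^*$, and our query bound has no $\log k$ factor. Appendix A discusses further work and the origins of our tools.

## 2 Problem Setup

**Sequential decision model.** We use the model of Shao et al. The agent knows an MDP with finite state and action sets, initial state $s_0$, horizon $H$ and rewards in $[0,1]^k$. The value vector $V^\pi\in\mathbb R^k_+$ is the expected total reward of policy $\pi$. A "do nothing" policy has value vector $0$.

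Policies may randomize and may depend on the time step, as those returned by finite-horizon value iteration do. A mixture of policies has the same value vector as a single such policy, obtained by normalizing the mixed state-action occupancies at each step. Hence the set $K\subset\mathbb R^k_+$ of value vectors is a polytope containing $0$. We identify a policy with its value vector and put $d=\dim\operatorname{span}K$. Objectives that vanish on all of $K$ are deleted.

A *planning call* maximizes a given linear function over $K$, which takes one run of value iteration. Other computation is counted in real arithmetic operations.

**Linear preferences.** The user has an unknown $w^*\in\mathbb R^k_+$ with $\|w^*\|_2\ge1$. We write $v(x)=\langle w^*,x\rangle$ and $v^*=\max_{x\in K}v(x)$, and assume $v^*>0$. The loss of $x\in K$ is $v^*-v(x)$, which lies in $[0,v^*]$.

**Comparative feedback.** Given $x,y\in K$, the user answers $x\succ y$ if $v(x)-v(y)>\epsilon$, answers $y\succ x$ if $v(y)-v(x)>\epsilon$, and answers "indistinguishable" otherwise. The precision $\epsilon>0$ is unknown to the agent.

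**Technical Challenges.** There are three obstacles. First, if the user cannot distinguish any of the policies we show from doing nothing, all answers are the same. We need a short list that contains a noticeably good policy for every user. Second, an "indistinguishable" answer leaves an uncertainty of $\epsilon$, which grows when we extrapolate from a few policies to all of $K$. Third, running $k$ separate binary searches to accuracy $\eta/\mathrm{poly}(k)$ costs $k\log k$ comparisons even for constant $\eta$.

## 3 Learning from Policy Comparisons

The algorithm has one stage for each obstacle. All proofs are in the appendix.

(1) *Anchor.* We find a policy that the user clearly prefers to doing nothing, or learn that $v^*$ is small.

(2) *Calibration.* We find how much of the anchor is worth $\epsilon$ to the user. Adding this amount to one side of later comparisons cancels the threshold.

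(3) *Estimation.* We measure the preference vector one direction at a time, starting each search from a prediction based on earlier answers.

### 3.1 Finding an Anchor Policy

Call a finite set $X\subset K$ a *$\Gamma$-portfolio* if
$$\max_{x\in K}\langle w,x\rangle\le\Gamma\max_{x\in X}\langle w,x\rangle\qquad\text{for all }w\in\mathbb R^k_+.$$
The $k$ single-objective optima form a $k$-portfolio. The greedy construction of Bertsimas and Goyal (2012), from robust optimization, does better.

**Lemma 1.** *(a) A $3\sqrt k$-portfolio of size at most $3k$ can be found with $O(k)$ planning calls.*

*(b) For every integer $1\le\ell\le k$, there is a $7\sqrt{k/\ell}$-portfolio of size at most $3k^\ell$.*

We scan a $\Gamma$-portfolio $X$ in the way Shao et al. select their benchmark policy. That is, we keep a current policy $a$ and replace it by the next $x\in X$ only if $x\succ a$. The value $v(a)$ never decreases, so at the end $v(a)\ge\max_{x\in X}v(x)-\epsilon$.

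We then run the *anchor test*, which asks whether $\frac12a\succ0$. If it fails, then $v(a)\le2\epsilon$, and so
$$v^*\le\Gamma\,(v(a)+\epsilon)\le3\Gamma\epsilon. \tag{1}$$
In that case we return $a$. From now on we assume that the test succeeds, so $v(a)>2\epsilon$.

### 3.2 Calibration of the Threshold

The answer $ta\succ0$ is given exactly when $t>\epsilon/v(a)$. Bisection can therefore locate this ratio as accurately as we wish.

**Lemma 2.** *Let $\rho\in(0,1)$. With $\lceil\log_2(1/\rho)\rceil$ comparisons we can find $s\in[0,\frac12]$ such that, for some number $\beta$ with $|\beta|\le\rho v^*$ and all $x,y\in K$,*
$$\tfrac12x+sa\succ\tfrac12y\quad\Longleftrightarrow\quad v(x)-v(y)>\beta .$$

Calibration is paid for only once, so we can afford a value of $\rho$ that is exponentially small in $k$.

### 3.3 Preference Approximation and Personalized Policy

**Choice of units.** We measure each objective relative to an approximately proportionally fair policy.

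**Lemma 3.** *With $O(k\log(2k))$ planning calls we can find $p\in K$ with positive entries such that $\sum_i x_i/p_i\le2k$ for all $x\in K$.*

Replace each $x_i$ by $x_i/p_i$ and each $w_i^*$ by $w_i^*p_i$. This changes no personalized value. In the new units, put $u=k\,w^*/v(\mathbf 1)$. Then
$$\mathbf 1\in K,\qquad \max_{x\in K}\|x\|_1\le2k,\qquad u\ge0,\qquad\|u\|_1=k,\qquad v(\mathbf 1)\le v^*\le2k\,v(\mathbf 1). \tag{2}$$
The entries of $u$ average $1$, and estimating each to within $O(\eta)$ would give loss $\eta v^*$.

**Choice of directions.** We cannot simply measure the entries of $u$, because $K$ may be flat or very thin in some directions. We work instead in a subspace $L$ in which $K$ is not too thin, and write $P_L$ for the orthogonal projection onto $L$. Fix an accuracy $\delta\in(0,1)$.

**Lemma 4.** *With $2k$ planning calls we can find points $(b_j)_{j\in I}$ of $K$ whose span $L$ satisfies:*

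*(i) $\|x-P_Lx\|_2\le\delta$ for all $x\in K$;*

*(ii) every $z\in L$ with $\|z\|_2\le1$ equals $\sum_{j\in I}\alpha_jb_j$ with $\|\alpha\|_1\le4^k/\delta$.*

Directions in $L$ can be measured, at a cost that depends on the quality of an initial guess.

**Lemma 5.** *After one calibration with $O(k+\log(1/\delta))$ comparisons, the following procedure $\mathrm{Measure}(z,g)$ is available. Given $z\in L$ with $\|z\|_2\le1$ and a guess $g\in\mathbb R$, it returns $m$ with $|m-\langle u,z\rangle|\le\delta$, using*
$$O\big(1+\log(1+|\langle u,z\rangle-g|/\delta)\big)$$
*comparisons.*

Algorithm 1 makes two passes. The first measures $u$ along an adaptively chosen orthonormal basis of $L$, using $(q_i^{-2})_{i\le k}$ as a running prediction of $u$. The second uses the resulting estimate as its guess and obtains entrywise accuracy. We set $\operatorname{sign}(0)=1$.

> **Algorithm 1: Estimation of the Preference Vector**
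>
> 1. Set $q\leftarrow\mathbf 1\in\mathbb R^k$ and $n\leftarrow\dim L$.
> 2. For $r=n,n-1,\dots,1$:
>    - set $\gamma_r\leftarrow r/(3k)$ and $h_r\leftarrow\gamma_r^2/2$;
>    - pick a unit vector $z_r\in L$, orthogonal to $z_{r+1},\dots,z_n$, with $z_{r,i}=0$ whenever $q_i<\gamma_r$;
>    - set $g_r\leftarrow\sum_iz_{r,i}/q_i^2$ and $m_r\leftarrow\mathrm{Measure}(z_r,g_r)$;
>    - update $q\leftarrow q-h_r\operatorname{sign}(m_r-g_r)\,z_r$.
> 3. Set $\tilde u\leftarrow\sum_rm_rz_r$.
> 4. For $i=1,\dots,k$, set $\hat u_i\leftarrow\mathrm{Measure}(P_Le_i,\tilde u_i)$.
> 5. Return $\hat u$.

**Lemma 6.** *Algorithm 1 is well defined, makes $O(k+d\log(1/\delta))$ comparisons, and returns $\hat u$ with $\|\hat u-P_Lu\|_\infty\le\delta$.*

The full algorithm selects an anchor from the portfolio of Lemma 1(a) and stops if the anchor test fails. Otherwise it applies Lemmas 3–5 and Algorithm 1 with $\delta=\eta/6$, and returns a maximizer of $\langle\hat u,x\rangle$ over $K$.

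**Theorem 1.** *For every $\eta\in(0,1)$, this deterministic algorithm makes $O(k+d\log(1/\eta))$ comparisons. If the anchor test fails, then $v^*\le9\sqrt k\,\epsilon$. If it succeeds, the returned policy has loss at most $\eta v^*$. In particular, the returned policy $\hat\pi$ always satisfies*
$$v^*-\langle w^*,V^{\hat\pi}\rangle\le\max\{9\sqrt k\,\epsilon,\ \eta v^*\}.$$

**Computational Complexity.** The algorithm makes $O(k\log(2k))$ planning calls, compared with $O(k^2)$ in Shao et al., and $\mathrm{poly}(k,\log(1/\eta))$ further operations. For a given $\eta$, only the last planning call depends on the user.

**Proof Sketch.** The main step is the query bound in Lemma 6. The potential $\sum_i(u_iq_i+1/q_i)$ starts at $2k$ and never exceeds $3k$, so few entries of $q$ are small. When $r$ dimensions remain unmeasured, we can choose a direction that avoids all entries below $\gamma_r$. Along such a direction, a large prediction error forces a large drop in the potential. It follows that the logarithms of the prediction errors sum to at most $O(k)$.

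The user's answers can also be used to choose $\eta$, so no accuracy parameter has to be supplied.

**Corollary 1.** *For every $c\ge1$, there is a deterministic polynomial-time algorithm that knows neither $\epsilon$ nor $v^*$ and makes $O(k+cd\log(2+v^*/\epsilon))$ comparisons. Its loss is always at most $9\sqrt k\,\epsilon$. If $v^*>9\sqrt k\,\epsilon$, its loss is at most $v^*(\epsilon/v^*)^c$.*

Calibration uses the fact that the threshold is the same in every comparison. The square-root bound does not depend on this. Call a user *unreliable* if the answer must be correct when $|v(x)-v(y)|>\epsilon$ and may be chosen adversarially otherwise.

**Theorem 2.** *For an unreliable user and any $\eta\in(0,1)$, there is a deterministic algorithm that does not know $\epsilon$, makes $O(d\log(2d/\eta))$ comparisons, and has loss at most $17\sqrt d\,\epsilon+\eta v^*$. A polynomial-time version has the same query bound and loss at most $24d\,\epsilon+\eta v^*$.*

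## 4 Lower Bounds

Both bounds in this section hold for randomized algorithms that have unlimited computation and know $\epsilon$ and $v^*$. The first shows that the requirement $v^*\gtrsim\sqrt k\,\epsilon$ in Theorem 1 is necessary.

**Theorem 3.** *Let $k\ge2$ and $\ell\ge1$ be integers, and let*
$$0<B\le\frac{\epsilon}{34}\max\Big\{1,\ \frac{\sqrt k}{\ell},\ \sqrt{\frac{k}{\ell\ln k}}\Big\}.$$
*There is an MDP with $k$ objectives and horizon $1$ such that every algorithm making at most $k^\ell$ comparisons has, for some user with $v^*=B$, loss at least $B/2$ with probability at least $1/2$.*

For fixed $\ell$, this is a loss of $\Omega(\sqrt k\,\epsilon)$. The hard instances have $v^*/\epsilon\le\sqrt k$, so the conclusion also covers budgets polynomial in $k$ and $v^*/\epsilon$. The third term shows that guaranteeing loss $O(\epsilon)$ takes $e^{\Omega(k)}$ comparisons.

The bound is nearly tight for larger budgets as well. For $\ell\le k$, use the portfolio of Lemma 1(b) in Theorem 1. By (1), this replaces $9\sqrt k\,\epsilon$ by $21\sqrt{k/\ell}\,\epsilon$ at a cost of $3k^\ell$ additional comparisons, which is within a factor $O(\sqrt{\log k})$ of Theorem 3.

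The second bound concerns the rate of convergence.

**Theorem 4.** *Let $k\ge2$, $n=\lfloor k/2\rfloor$, $T\ge0$ and $B>0$. There is an MDP with $k$ objectives, $n+2$ states and horizon $2$ such that every algorithm making at most $T$ comparisons has, for some user with $v^*=B$, loss at least $81^{-T/n}B/2400$ with probability at least $1/2$. This holds for every $\epsilon\ge0$.*

Thus loss $\eta v^*$ requires $\Omega(k\log(1/\eta))$ comparisons for all $\eta$ below an absolute constant.

Let $\mathcal L(k,T,\epsilon,B)$ be the minimax expected loss with $T$ comparisons, over all instances with $k$ objectives, precision $\epsilon$ and $v^*\le B$.

**Corollary 2.** *There are absolute constants $c,C>0$ such that, for all integers $k\ge2$, $\ell\ge1$ and $0\le T\le k^\ell$,*
$$c\min\Big\{B,\frac{\sqrt k\,\epsilon}{\ell}\Big\}+cBe^{-CT/k}\ \le\ \mathcal L(k,T,\epsilon,B)\ \le\ \min\{B,9\sqrt k\,\epsilon\}+CBe^{-cT/k}.$$

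## 5 Discussion

In this model, imprecision is costly only until the agent finds one policy that the user clearly prefers to doing nothing. With polynomially many comparisons, this can be guaranteed precisely when $v^*/\epsilon$ is at least of order $\sqrt k$. From then on, the loss decays at the rate that is optimal for exact comparisons.

Our guarantees also hold when policies are shown as weighted trajectory sets. Shao et al. (Theorem 3 and Lemma 4) compute in polynomial time at most $k+1$ weighted trajectories of a deterministic policy whose mean return is its value vector. They also compress any convex combination in $\mathbb R^k$ to $k+1$ terms. Each policy we show is an explicit mixture of polynomially many deterministic policies, so it has such a representation, and the user's answers are unchanged.

Theorem 1 uses very finely tuned mixing probabilities, so Theorem 2 is the more relevant guarantee for users whose threshold varies. We do not know whether its $O(\sqrt d\,\epsilon)$ bound can be attained in polynomial time. We also leave open the $\sqrt{\log k}$ gap for superpolynomial budgets, and whether the additive $k$ in Theorem 1 can be reduced to $d$.

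## A Related Work

**Multi-objective decision making.** Much of this literature computes a set of policies that serves all preferences (Roijers et al., 2013). Such sets are called portfolios by Gupta et al. (2025), among others. Lemma 1(a) restates the greedy domination argument of Bertsimas and Goyal (2012). Part (b) combines it with the tensor-power idea of Barvinok (2014).

Ben-Tal et al. (2020) show that dominating sets with polynomially many vertices cannot improve the exponent $1/2$. Theorem 3 is a counterpart for adaptive comparisons. It uses the polynomial designs of Nisan and Wigderson (1994) and the Gilbert–Varshamov argument.

**Comparative feedback.** The threshold model goes back to Luce (1956), who also observed that indistinguishable alternatives can be ordered through comparisons with third alternatives. Lemma 2 is a quantitative use of that idea.

Kane et al. (2017) and Cohen-Addad et al. (2025) study exact comparisons within a finite point set, without mixtures. Chen et al. (2017), Ge et al. (2024) and Zilberstein et al. (2026) estimate a weight vector from synthesized queries and also consider noisy answers. Theorem 4 is a counting argument of the usual kind, applied to the loss in an MDP.

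**Geometric and online tools.** The rescaling in Lemma 3 is an approximate form of the factorization of Lozanovskii (1969), computed by Frank–Wolfe steps. The greedy basis in Lemma 4 follows Betke and Henk (1993) and resembles the basis of Shao et al. The update of $q$ in Algorithm 1 is mirror descent with the square-root regularizer used for bandits (Audibert and Bubeck, 2009). Theorem 2 uses barycentric spanners (Awerbuch and Kleinberg, 2008) and volumetric spanners (Hazan and Karnin, 2016), with the exchange argument of Bhaskara et al. (2023).

## B Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (a) The argument applies to any nonempty compact $K\subset\mathbb R^k_+$, convex or not. Delete coordinates that vanish on $K$ and rescale the others so that $\max_{x\in K}x_i=1$. This does not affect the portfolio property. For each $i$, put in $X$ a point $x^{(i)}\in K$ with $x^{(i)}_i=1$.

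Start with $y=0$, and let $J=\{i:y_i<1\}$ throughout. As long as a maximizer $x\in K$ of $\sum_{i\in J}x_i$ has $\sum_{i\in J}x_i>\sqrt k$, add $x$ to $X$ and replace $y$ by $y+x$.

Each coordinate receives a total of less than $2$ during the rounds that begin with it in $J$. Each round contributes more than $\sqrt k$ to these totals. So there are fewer than $2\sqrt k$ rounds, and $|X|\le3k$.

Fix $w\ge0$ and let $M=\max_{x\in X}\langle w,x\rangle$. Then $w_i\le\langle w,x^{(i)}\rangle\le M$ and $\langle w,y\rangle\le2\sqrt kM$. For the final $J$ and any $x\in K$, we have $\sum_{i\in J}x_i\le\sqrt k$, and $x_i\le1\le y_i$ for $i\notin J$. Hence
$$\langle w,x\rangle\le M\sum_{i\in J}x_i+\langle w,y\rangle\le3\sqrt k\,M.$$

(b) Let $\phi(x)\in\mathbb R^N_+$ list the monomials of degree $\ell$ in $x$, where
$$N=\binom{k+\ell-1}{\ell}\le\min\{k^\ell,(2ek/\ell)^\ell\}.$$
For $w\ge0$, the multinomial theorem gives $\langle w,x\rangle^\ell=\langle\tilde w,\phi(x)\rangle$ for some $\tilde w\ge0$. Apply (a) to $\phi(K)$ and take one preimage of each chosen point. This gives a portfolio of size at most $3N$ with factor
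$$(3\sqrt N)^{1/\ell}\le3\sqrt{2ek/\ell}\le7\sqrt{k/\ell}.\qquad\blacksquare$$

**Proof of Lemma 2.** Let $\sigma=\epsilon/v(a)\in[0,\frac12)$. Since $ta\succ0$ if and only if $t>\sigma$, the stated number of bisection steps on $[0,\frac12]$ gives $s\in[0,\frac12]$ with $|s-\sigma|\le\rho/2$.

Both $\frac12x+sa$ and $\frac12y$ lie in $K$, because $K$ is convex and contains $0$. The first is preferred exactly when $\frac12(v(x)-v(y))+s\,v(a)>\sigma v(a)$. The claim follows with $\beta=2(\sigma-s)v(a)$. ∎

## C Proofs of Lemmas 3, 4 and 5

**Proof of Lemma 3.** Let $M_i=\max_{x\in K}x_i>0$. Start with $p$ equal to the average of the $k$ single-objective optima, so that $\prod_ip_i\ge k^{-k}\prod_iM_i$.

While a planning call finds $x\in K$ with $\sum_ix_i/p_i>2k$, replace $p$ by $p'=(2kp+x)/(2k+1)\in K$. Then
$$\prod_i\frac{p_i'}{p_i}=\Big(1+\frac1{2k}\Big)^{-k}\prod_i\Big(1+\frac{x_i}{2kp_i}\Big)\ge e^{-1/2}\Big(1+\sum_i\frac{x_i}{2kp_i}\Big)>2e^{-1/2}>1.2.$$
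Since $\prod_ip_i\le\prod_iM_i$ at all times, there are at most $k\ln k/\ln1.2$ updates. ∎

**Proof of Lemma 4.** Let $\kappa=2^{-k}\delta$, and let $K^+$ be the union of $K$ and the Euclidean ball of radius $\kappa$ about $0$.

For $j=1,\dots,k$, choose a unit vector $f_j$ orthogonal to $b_1,\dots,b_{j-1}$, and maximize $|\langle f_j,x\rangle|$ over $K$ with two planning calls. If the maximum exceeds $\kappa$, let $b_j$ be a maximizer and put $j$ in $I$. Otherwise let $b_j=\kappa f_j$. In both cases $b_j$ maximizes $|\langle f_j,\cdot\rangle|$ over $K^+$, and the maximum is positive. So $b_1,\dots,b_k$ is a basis of $\mathbb R^k$.

Write $x\in K^+$ as $\sum_j\alpha_jb_j$. Taking the inner product with $f_j$ gives
$$\alpha_j\langle f_j,b_j\rangle=\langle f_j,x\rangle-\sum_{l>j}\alpha_l\langle f_j,b_l\rangle .$$
Since $x$ and all $b_l$ lie in $K^+$, the maximality of $b_j$ yields $|\alpha_j|\le1+\sum_{l>j}|\alpha_l|$. By downward induction, $|\alpha_j|\le2^{k-j}$, and so $\|\alpha\|_1\le2^k$.

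For (i), the distance from $x$ to $L$ is at most $\|\sum_{j\notin I}\alpha_jb_j\|_2\le2^k\kappa=\delta$. For (ii), the point $\kappa z$ lies in $K^+\cap L$, so its unique expansion uses only indices in $I$. Dividing by $\kappa$ gives coefficients of $\ell_1$-norm at most $2^k/\kappa=4^k/\delta$. ∎

**Proof of Lemma 5.** Let $\Lambda=4^k/\delta+2$, and apply Lemma 2 with $\rho=\delta/(4k^2\Lambda)$. This takes $O(k+\log(1/\delta))$ comparisons.

Let $|t|\le2k$. By Lemma 4(ii) and $\mathbf 1\in K$, the vector $(z-\frac tk\mathbf 1)/\Lambda$ is an explicit linear combination of points of $K$ whose coefficients have absolute sum at most $1$. Separating the positive and negative coefficients writes it as $x-y$ with $x,y\in K$. Moreover,
$$v(x)-v(y)=\frac{v(\mathbf 1)}{k\Lambda}\big(\langle u,z\rangle-t\big).$$
By Lemma 2, one comparison therefore decides whether $\zeta>t$, where
$$\zeta=\langle u,z\rangle-\frac{k\Lambda\beta}{v(\mathbf 1)}$$
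does not depend on $t$. By (2), $|\zeta-\langle u,z\rangle|\le2k^2\Lambda\rho=\delta/2$. Also $|\zeta|\le\|u\|_2+\delta/2<2k$, so for $|t|>2k$ the answer is known without asking.

Test $t=g\pm2^j\delta$ for $j=0,1,\dots$ until $g-2^j\delta<\zeta\le g+2^j\delta$. Then bisect this interval down to length $\delta$ and return its midpoint. The result is within $\delta/2$ of $\zeta$, and hence within $\delta$ of $\langle u,z\rangle$. The number of comparisons is $O(1+j)$ for the final $j$, which satisfies $2^j\le1+2|\langle u,z\rangle-g|/\delta$. ∎

## D Proof of Lemma 6

For $q>0$ define
$$\Psi(q)=\sum_{i=1}^k\Big(u_iq_i+\frac1{q_i}\Big).$$
By (2), $\Psi(\mathbf 1)=2k$ and $\Psi(q)\ge\sum_i1/q_i>0$. We show by induction that $q>0$ and $\Psi(q)\le2k+n-r$ at the start of round $r$. This holds for $r=n$.

**The direction exists.** Since $\Psi(q)\le3k$, fewer than $r$ coordinates satisfy $1/q_i>3k/r$, that is, $q_i<\gamma_r$. The vectors of $L$ orthogonal to $z_{r+1},\dots,z_n$ form a space of dimension $r$. This space therefore contains a unit vector vanishing on those coordinates.

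**The change in potential.** Put $\Delta_r=\langle u,z_r\rangle-g_r$, $s_r=\operatorname{sign}(m_r-g_r)$ and $t=h_rs_rz_r$. On the support of $z_r$ we have $q_i\ge\gamma_r$ and $|t_i|\le h_r\le q_i/2$. So $q-t>0$, and on this support
$$\frac1{q_i-t_i}-\frac1{q_i}=\frac{t_i}{q_i^2}+\frac{t_i^2}{q_i^2(q_i-t_i)}\le\frac{t_i}{q_i^2}+\frac{2t_i^2}{\gamma_r^3}.$$
Summing over $i$ gives
$$\Psi(q-t)-\Psi(q)\le-h_rs_r\Delta_r+\frac{2h_r^2}{\gamma_r^3}=-h_rs_r\Delta_r+\frac{\gamma_r}2 .$$
Since $|m_r-\langle u,z_r\rangle|\le\delta$, we have $s_r\Delta_r\ge|m_r-g_r|-\delta\ge|\Delta_r|-2\delta$. Also $2h_r\delta+\gamma_r/2\le\frac19+\frac16<1$. Therefore
$$\Psi(q-t)-\Psi(q)\le1-h_r|\Delta_r|.$$
This completes the induction. Summing over all rounds and using $\Psi>0$ gives
$$\sum_{r=1}^nh_r|\Delta_r|\le2k+n\le3k. \tag{3}$$

**Cost of the first pass.** Since $h_r\delta\le1$,
$$\ln\Big(1+\frac{|\Delta_r|}\delta\Big)\le\ln\frac{1+h_r|\Delta_r|}{h_r\delta}\le h_r|\Delta_r|+\ln\frac{18}\delta+2\ln\frac kr .$$
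We have $\sum_{r\le k}\ln(k/r)=\ln(k^k/k!)\le k$. Together with (3), this bounds the sum of the left side over $r$ by $5k+n\ln(18/\delta)$. As $n\le d$, Lemma 5 shows that the first pass makes $O(k+d\log(1/\delta))$ comparisons.

**The second pass.** The $z_r$ form an orthonormal basis of $L$, so $\|\tilde u-P_Lu\|_2\le\delta\sqrt n$. Hence $\|\tilde u-P_Lu\|_1\le\delta k$.

The vector $P_Le_i$ lies in $L$, has norm at most $1$, and satisfies $\langle u,P_Le_i\rangle=(P_Lu)_i$. Lemma 5 thus gives $|\hat u_i-(P_Lu)_i|\le\delta$ for every $i$. Using $\ln(1+x)\le x$, the total cost of these measurements is $O(k+\|\tilde u-P_Lu\|_1/\delta)=O(k)$. ∎

## E Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Selecting and testing the anchor takes at most $3k$ comparisons. If the test fails, (1) with $\Gamma=3\sqrt k$ gives $v^*\le9\sqrt k\,\epsilon$, which bounds the loss of every policy.

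If the test succeeds, Lemmas 5 and 6 bound the remaining comparisons by $O(k+d\log(1/\eta))$. For every $x\in K$, Lemma 6, Lemma 4(i) and (2) give
$$|\langle\hat u-u,x\rangle|\le\|\hat u-P_Lu\|_\infty\|x\|_1+\|u\|_2\|x-P_Lx\|_2\le3k\delta .$$
Let $\hat x$ maximize $\langle\hat u,\cdot\rangle$ over $K$, and let $x^*$ maximize $v$. Then $\langle u,x^*-\hat x\rangle\le6k\delta$, so
$$v^*-v(\hat x)=\frac{v(\mathbf 1)}k\langle u,x^*-\hat x\rangle\le6\delta\,v(\mathbf 1)\le\eta v^*.\qquad\blacksquare$$

**Proof of Corollary 1.** Run Theorem 1 with $\eta=1/2$, and stop if the anchor test fails. Otherwise $v^*>2\epsilon$, and the output $x$ has $v(x)\ge v^*/2>\epsilon$.

Halve $t$, starting from $1$, until the user no longer answers $tx\succ0$. Then $t\,v(x)\le\epsilon<2t\,v(x)$, so
$$\frac{\epsilon}{4v^*}<\frac t2\le\frac{\epsilon}{v^*}.$$
This takes $O(\log(v^*/\epsilon))$ comparisons. Run Theorem 1 again with $\eta=(t/2)^c$. The anchor test succeeds again, so the loss is at most $v^*(\epsilon/v^*)^c\le\epsilon$. The query bound follows from $\log(1/\eta)\le c\log(4v^*/\epsilon)$. ∎

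## F Proof of Theorem 2

Call $x_1,\dots,x_m\in K$ a *$\Gamma$-spanner* if every $x\in K$ equals $\sum_i\alpha_ix_i$ with $\|\alpha\|_1\le\Gamma$.

**Two spanners.** We work in $\operatorname{span}K$. Awerbuch and Kleinberg (2008) show that, given a linear optimization oracle for a compact set spanning $\mathbb R^d$, one can find in polynomial time $d$ of its points that express all others with coefficients in $[-2,2]$. This is a spanner with $m=d$ and $\Gamma=2d$.

Alternatively, choose $x_1,\dots,x_{2d}\in K$, with repetitions allowed, to maximize $\det G$, where $G=\sum_ix_ix_i^\top$. The maximum is positive. For $x\in K$ put
$$\tau=x^\top G^{-1}x,\qquad\tau_i=x_i^\top G^{-1}x_i,\qquad\alpha_i=x_i^\top G^{-1}x.$$
Then $x=\sum_i\alpha_ix_i$, $\sum_i\alpha_i^2=\tau$ and $\sum_i\tau_i=d$. Replacing $x_i$ by $x$ multiplies $\det G$ by $(1+\tau)(1-\tau_i)+\alpha_i^2$, which must be at most $1$. Summing over $i$ gives $(1+\tau)d+\tau\le2d$, so $\tau<1$. By the Cauchy–Schwarz inequality, this is a spanner with $m=2d$ and $\Gamma=\sqrt{2d}$.

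It remains to show that any $\Gamma$-spanner yields loss at most $12\Gamma\epsilon+\eta v^*$ with $O(m\log(2\Gamma/\eta))$ comparisons. For an unreliable user, the answer $x\succ y$ implies $v(x)\ge v(y)-\epsilon$, and any other answer implies $v(x)\le v(y)+\epsilon$.

**A reference policy.** Start with $a=x_1$ and scan the spanner, replacing $a$ by $x_i$ when the user answers $\frac12x_i\succ a$.

A replacement implies $v(x_i)\ge2v(a)-2\epsilon$, so $A=\max\{v(a),2\epsilon\}$ never decreases. A rejected point has $v(x_i)\le2v(a)+2\epsilon\le3A$. At the end, therefore, $v(x_i)\le3A$ for all $i$, and $v^*\le3\Gamma A$.

If $v(a)<2\epsilon$, then every policy has loss at most $6\Gamma\epsilon$, whatever the remaining steps return. So assume $A=v(a)$.

**Ratios.** Let $t_i=v(x_i)/(3A)\in[0,1]$ and $\delta=\eta/(12\Gamma)$. Bisect $[0,1]$ by comparing $\frac13x_i$ with $ta$, keeping the upper half exactly when the answer is $\frac13x_i\succ ta$. The number $t_i$ always stays within $\epsilon/A$ of the current interval. After $\lceil\log_2(1/\delta)\rceil$ steps we have $\hat t_i$ with $|\hat t_i-t_i|\le\xi$, where $\xi=\epsilon/A+\delta$.

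**Output.** Find $\hat w$ minimizing $\max_i|\langle\hat w,x_i\rangle-\hat t_i|$ by linear programming. The vector $w^*/(3A)$ achieves at most $\xi$, so $|\langle\hat w-w^*/(3A),x_i\rangle|\le2\xi$ for all $i$. By the spanner property, the error is at most $2\Gamma\xi$ on all of $K$. A maximizer of $\langle\hat w,\cdot\rangle$ over $K$ thus has loss at most
$$3A\cdot4\Gamma\xi=12\Gamma(\epsilon+\delta A)\le12\Gamma\epsilon+\eta v^*.$$
Substituting $\Gamma=\sqrt{2d}$ and $\Gamma=2d$ proves the theorem. ∎

## G Proofs of the Lower Bounds

In each construction we draw the user at random and fix the algorithm's random bits. Averaging then gives a hard user for every randomized algorithm. We can set $v^*$ to any $B>0$ by scaling the rewards down or the preference vectors up. This preserves the requirements that rewards lie in $[0,1]^k$ and $\|w^*\|_2\ge1$. Unused objectives have zero reward.

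**Lemma 7.** *Let $r\ge4$, and let $\mathcal F$ be a family of $m$-element subsets of $[k]$ whose pairwise intersections have size at most $m/r$. Suppose $|\mathcal F|\ge2(2T+1)r$ and $0<B\le r\epsilon/2$. Then there is an MDP with horizon $1$ in which every algorithm making at most $T$ comparisons has, for some user with $v^*=B$, loss at least $B/2$ with probability at least $1/2$.*

*Proof.* Besides doing nothing, there is one action for each $F\in\mathcal F$, with reward $\mathbf 1_F$. The user has $w^*=\mathbf 1_{F^*}$ for a uniformly random $F^*\in\mathcal F$. After scaling, action $F^*$ has value $B$ and every other action has value at most $B/r$.

Call $F$ *heavy* for a policy that plays it with probability greater than $1/r$. Each policy has fewer than $r$ heavy sets. If $F^*$ is not heavy for a policy, its value is at most $2B/r\le\min\{\epsilon,B/2\}$.

Run the algorithm with every answer set to "indistinguishable". Its queries and output involve at most $2T+1$ policies, which do not depend on $F^*$. With probability at least $1-(2T+1)r/|\mathcal F|\ge1/2$, the set $F^*$ is heavy for none of them. In that event all queried values lie in $[0,\epsilon]$, so this run is the true run. Its output has value at most $B/2$. ∎

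**Proof of Theorem 3.** Put $T=k^\ell$. We distinguish three cases.

*Case 1: $B\le\epsilon$.* Take two actions with rewards $e_1$ and $e_2$, let $w^*$ be uniform on $\{e_1,e_2\}$, and scale so that $v^*=B$. Every answer is "indistinguishable". The output plays at least one of the two actions with probability at most $1/2$, which proves the claim.

*Case 2: $\epsilon<B\le\epsilon\sqrt k/(34\ell)$.* Then $\sqrt k>34\ell$. By Bertrand's postulate there is a prime $Q\in[\sqrt k/2,\sqrt k]$. Identify $\mathbb F_Q^2$ with a subset of $[k]$, and let $\mathcal F$ consist of the graphs of all polynomials over $\mathbb F_Q$ of degree at most $4\ell$.

These sets have size $Q$ and pairwise intersections of size at most $4\ell$, so we take $r=Q/(4\ell)\ge4$. Since $k\le4Q^2\le Q^3$,
$$2(2T+1)r\le2k^\ell Q\le2Q^{3\ell+1}\le Q^{4\ell+1}=|\mathcal F|.$$
Also $r\epsilon/2\ge\epsilon\sqrt k/(16\ell)\ge B$, so Lemma 7 applies.

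*Case 3: $\epsilon<B\le\frac\epsilon{34}\sqrt{k/(\ell\ln k)}$.* Let
$$Q=\Big\lfloor\sqrt{k/(18\ell\ln k)}\Big\rfloor,\qquad m=\lfloor k/Q\rfloor\ge\frac k{2Q}.$$
Since $34>8\sqrt{18}$, we have $Q\ge8$. By the Chernoff bound, a uniformly random word in $[Q]^m$ agrees with a fixed word in more than $2m/Q$ positions with probability at most $e^{-m/(3Q)}$. Choosing words greedily therefore gives at least
$$e^{m/(3Q)}\ge e^{k/(6Q^2)}\ge k^{3\ell}$$
words that pairwise agree in at most $2m/Q$ positions.

Let $\mathcal F$ consist of their graphs in $[m]\times[Q]$, viewed as a subset of $[k]$, and take $r=Q/2\ge4$. Then $2(2T+1)r\le3k^\ell Q\le k^{3\ell}$. Also
$$\frac{r\epsilon}2=\frac{Q\epsilon}4\ge\frac{\epsilon}{8\sqrt{18}}\sqrt{\frac k{\ell\ln k}}\ge B,$$
so Lemma 7 applies. ∎

**Proof of Theorem 4.** The argument does not use the value of $\epsilon$, so by scaling we may take $B=1$. Let $Q=\lceil16\cdot9^{T/n}\rceil$, and let $\theta_j=j\pi/(2Q)$ for $j\in[Q]$.

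From $s_0$, the only action other than doing nothing has zero reward and leads to a uniformly random state $i\in[n]$. In state $i$, action $j\in[Q]$ has reward $\cos\theta_j\,e_{2i-1}+\sin\theta_j\,e_{2i}$ and leads to a terminal state.

Draw a word $(j_1,\dots,j_n)$ uniformly from $[Q]^n$ and set
$$w^*=\sum_{i=1}^n\big(\cos\theta_{j_i}\,e_{2i-1}+\sin\theta_{j_i}\,e_{2i}\big).$$
In state $i$, action $j$ has personalized reward $\cos(\theta_j-\theta_{j_i})\ge0$. Thus $v^*=1$, and every action $j\ne j_i$ loses at least $1-\cos(\pi/(2Q))\ge1/(2Q^2)$.

Decode the output policy into a word by taking a most likely action in each state $i$. Wherever the decoded letter is wrong, the policy plays $j_i$ with probability at most $1/2$. Doing nothing can only increase the loss. So if at least half of the letters are wrong, the loss is at least
$$\frac1{8Q^2}\ge\frac{81^{-T/n}}{8\cdot17^2}\ge\frac{81^{-T/n}}{2400}.$$

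Each comparison has three possible answers, so there are at most $3^T$ possible decoded words. A fixed word agrees with the random word in at least $n/2$ positions with probability at most $2^nQ^{-n/2}$. By a union bound, the decoded word does so with probability at most $3^T2^nQ^{-n/2}\le2^{-n}\le1/2$. ∎

**Proof of Corollary 2.** Theorem 1 makes at most $C_1k(1+\ln(1/\eta))$ comparisons for an absolute constant $C_1$. If $T>C_1k$, take $\eta=e^{1-T/(C_1k)}$. Otherwise every policy has loss at most $B\le Be^{1-T/(C_1k)}$. This proves the upper bound.

For the lower bound, apply Theorem 3 with optimal value $\min\{B,\epsilon\sqrt k/(34\ell)\}$, and apply Theorem 4 with optimal value $B$, noting that $\lfloor k/2\rfloor\ge k/3$. The minimax expected loss is at least the larger of the two resulting bounds, and hence at least their average. ∎
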